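\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\Low}{\mathit{Low}}
\newcommand{\Sq}{\mathit{Sq}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\col}{\mathit{col}}
\newcommand{\cone}{\mathrm{cone}}

\begin{document}

\title{Decidability of Expressive Description Logics with Real Grading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A \emph{part restriction} $MrR.C$ says that the proportion of instances of $C$ among the $R$-neighbours of an object exceeds $r$. In Description Logics (DLs) the index $r$ is normally rational. Here it may be any real number in $(0,1)$. For each of the 32 standard DLs from $\mathcal{ALC}$ to $\mathcal{SHOIQ}$ and each finite set of indices, we determine whether satisfiability is decidable, both over interpretations in which all roles have finite neighbourhoods and over finite interpretations. A logic with both inverse roles and nominals is decidable exactly when all the indices are rational. Each of the other logics is decidable exactly when all the indices are computable. In particular, any single irrational index makes $\mathcal{ALCOI}$ undecidable. The proofs use continued fractions, the flatness theorem and, in the rational case, a recent theorem of Benedikt, Lu, Perry and Tan.
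\end{abstract}

\section{Introduction}

Expressive Description Logics (DLs) are obtained from $\mathcal{ALC}$ by adding transitive roles ($\mathcal S$), role hierarchies ($\mathcal H$), nominals ($\mathcal O$), inverse roles ($\mathcal I$) and qualifying number restrictions ($\mathcal Q$). The last of these compare a number of neighbours with a constant. \emph{Part restrictions} compare it with the number of all neighbours: $MrR.C$ holds when more than the fraction $r$ of the $R$-neighbours satisfy $C$. They generalize the majority modality \cite{PS}. Yanchev \cite{Y} studies $\mathcal{SHIQ}$ with part restrictions whose \emph{indices} $r$ are rational, over interpretations in which every object has finitely many neighbours on every role.

Rational part restrictions are instances of Presburger constraints on neighbours \cite{DL,Baa}. The guarded two-variable fragment with such constraints covers inverse roles. It is decidable \cite{BOPT}, and its satisfiability and finite satisfiability problems are ExpTime-complete \cite{LT,BLT}. Benedikt, Lu, Perry and Tan \cite{BLPT} recently showed that finite satisfiability stays decidable when global cardinality constraints, and hence nominals, are added. Undecidability is known when a single constraint may mix local and global counts \cite{BBR}, and for percentage quantifiers in full two-variable logic or in the guarded three-variable fragment \cite{BOPT}.

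All these results concern rational coefficients. Yet $MrR.C$ makes sense for every real $r$, and real thresholds are needed to describe all monotone conditions on a proportion. As is noted in \cite{Y}, real grading is available in the approach through \emph{majority digraphs} \cite{LEM}. There the value of the threshold makes no difference: all $r\in(0,1)$ give the same digraphs. In first-order Presburger arithmetic with an algebraic irrational coefficient it does make a difference, and decidability holds precisely for quadratic irrationals \cite{HNP}. So it is natural to ask which indices an expressive DL can afford.

We answer this question for every finite set of indices, in the semantics of \cite{Y} and over finite interpretations (Theorem~\ref{thm:main}). With both inverse roles and nominals, satisfiability is decidable iff all the indices are rational. If either feature is missing, it is decidable iff all the indices are computable. The central result is that \emph{every} irrational index makes $\mathcal{ALCOI}$ undecidable, with no number restrictions and no other index. This has a consequence for rational grading itself: one cannot decide whether a concept with an unspecified index is satisfiable for some rational value of it (Corollary~\ref{cor:par}).

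For rational indices and finite interpretations, decidability already follows from \cite{BLPT}. We use that theorem as a black box and extend it to the semantics of \cite{Y}. We do not rely on the tableaux algorithm of \cite{Y}, since its unravelled models need not have finite neighbourhoods on transitive roles.

\section{Syntax and Semantics of $\mathcal{SHOIQ}(\Theta)$}

\begin{definition}
Let $\Theta\subseteq(0,1)$ be a set of real numbers, called \emph{indices}. A \emph{role} is a role name $R$ or its inverse $R^-$, and $\Inv$ exchanges $R$ and $R^-$. Some role names are \emph{transitive}, and then so are their inverses. A \emph{role hierarchy} is a finite set of inclusions $R\sqsubseteq S$. By $\sqsubseteq^*$ we denote the least preorder which contains them and is preserved by $\Inv$. A role $S$ is \emph{simple} if there is no transitive $T\sqsubseteq^*S$. The \emph{concepts} of $\mathcal{SHOIQ}(\Theta)$ are
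\[
C::=A\mid o\mid\neg C\mid C\sqcap C\mid\exists R.C\mid{\geqslant}nS.C\mid MrS.C,
\]
where $A$ is a concept name, $o$ a nominal, $R$ a role, $S$ a simple role, $n\in\N$ and $r\in\Theta$. A \emph{terminology} is a finite set of inclusions $C\sqsubseteq C'$.
\end{definition}

We use $\sqcup$, $\forall$, $\top$ and $\bot$ as abbreviations. A \emph{standard DL} is $\mathcal{ALC}$ with any subset of the five features $\mathcal{S},\mathcal{H},\mathcal{O},\mathcal{I},\mathcal{Q}$. For a standard DL $\mathcal L$, we write $\mathcal L(\Theta)$ for its extension by the part restrictions with indices in $\Theta$.

Interpretations $\I$ are defined as usual, with nominals denoting singletons. Following \cite{Y}, we require the set $R^\I(x)=\{y\mid\langle x,y\rangle\in R^\I\}$ to be finite for every object $x$ and every role $R$ of the language, transitive roles included. We put
\[
(MrS.C)^\I=\{x\mid \sharp(S^\I(x)\cap C^\I)>r\cdot\sharp S^\I(x)\}.
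\]

An \emph{input} consists of a concept $D$, a terminology and a role hierarchy. It is \emph{satisfiable} if some interpretation satisfies all its inclusions and has $D^\I\neq\emptyset$. It is \emph{finitely satisfiable} if the domain can moreover be taken finite. Subsumption reduces to unsatisfiability in the usual way. A real number is \emph{computable} if some algorithm approximates it to any requested precision.

\section{A Tableau for $\mathcal{SHOIQ}(\Theta)$}

We describe an object by counting its neighbours of each kind, as is usual in finite model reasoning \cite{LST,PH,BLT}. Fix an input. We assume that the language has inverse roles; the opposite case is treated in the proof of Lemma~\ref{lem:comp}. Only the roles of the input and their inverses are considered.

Let $\cl$ consist of the sub-concepts of the input, together with $\exists T.C$ for every sub-concept $\exists R.C$ and every transitive $T\sqsubseteq^*R$. A \emph{type} is a subset of $\cl$ which, read as a truth assignment, respects $\neg$, $\sqcap$ and the inclusions of the terminology.

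\begin{definition}
Let $c=(\tau,\rho,\tau')$, where $\tau,\tau'$ are types and $\rho$ is a nonempty set of roles closed upwards under $\sqsubseteq^*$. Its \emph{reverse} is $\bar c=(\tau',\Inv(\rho),\tau)$. We call $c$ a \emph{colour} if the following conditions, and the same conditions for $\bar c$, hold for all $\exists R.C\in\cl$:
\begin{enumerate}
\item[\rm C1.] if $R\in\rho$ and $C\in\tau'$, then $\exists R.C\in\tau$;
\item[\rm C2.] if $T\in\rho$ is transitive, $T\sqsubseteq^*R$ and $\exists T.C\in\tau'$, then $\exists R.C\in\tau$.
\end{enumerate}
\end{definition}

We work in the space $\mathbb R^N$ with one coordinate for each type and one for each colour. For a vector $s$, let $s(R)$ be the sum of $s(\tau,\rho,\tau')$ over the colours with $R\in\rho$. Let $s(R,C)$ be the part of this sum in which $C\in\tau'$.

\begin{definition}
A \emph{star} of type $\tau$ is a vector $s\in\N^N$ which is $1$ at $\tau$, is $0$ at the other types and at the colours not starting with $\tau$, and satisfies for the concepts in $\cl$:
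\begin{enumerate}
\item[\rm 1.] if $\exists R.C\in\tau$, then $s(R,C)\geq1$;
\item[\rm 2.] ${\geqslant}nS.C\in\tau$ iff $s(S,C)\geq n$;
\item[\rm 3.] $MrS.C\in\tau$ iff $s(S,C)>r\cdot s(S)$.
\end{enumerate}
\end{definition}

To treat both reasoning problems together we use certain sets of colours, called \emph{directions}. For satisfiability, each transitive role $T$ gives one direction, consisting of the colours with $T\in\rho$. For finite satisfiability, the only direction is the set of all colours. In both cases, reversing all colours of a direction gives a direction.

\begin{definition}
A \emph{partial tableau} has a set of nodes, a star $s_x$ for each node $x$, and a partial map $\col$ from pairs of nodes to colours. If $\col(x,y)=c$, then $\col(y,x)=\bar c$; here $x=y$ is allowed. For each $x$ and $c$ there are at most $s_x(c)$ nodes $y$ with $\col(x,y)=c$. The shortfall is the number of \emph{open $c$-slots} of $x$.

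A partial tableau is \emph{anchored} if $D$ is in the type of some node and each nominal of the input is in the type of exactly one node. It is a \emph{tableau} if it is anchored, has no open slots, and for each direction $J$ every node reaches only finitely many nodes along pairs with colours in $J$.
\end{definition}

\begin{lemma}\label{lem:tab}
An input is (finitely) satisfiable iff it has a tableau with respect to the corresponding directions.
\end{lemma}

\section{Constructing a $\mathcal{SHOIQ}(\Theta)$-Tableau}

For a direction $J$, consider the rational polyhedral cone
\[
K_J=\{v\in\mathbb R^N\mid v(c)\leq v(\bar c)\text{ for all }c\in J\}.
\]
In a tableau, take a node together with all nodes reachable from it along $J$. Their stars sum to a vector in $K_J$, because each pair of colour $c\in J$ which starts in this set also ends in it. This suggests the next definition. We write $\cone(\Sigma)$ for the set of finite nonnegative real combinations of members of $\Sigma$. A set of vectors \emph{uses} a coordinate if some member is nonzero there.

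\begin{definition}
A nonnegative vector $s$ is \emph{supported} by a set $\Sigma$ of nonnegative vectors if
\begin{enumerate}
\item[\rm B1.] $\Sigma$ uses $\bar c$ for every colour $c$ with $s(c)>0$, and
\item[\rm B2.] $s+\cone(\Sigma)$ meets $K_J$ for every direction $J$.
\end{enumerate}
The set $\Sigma$ is \emph{balanced} if it supports all its members.
\end{definition}

If $\Sigma$ consists of integer vectors and $s\in\Sigma$, then B2 holds iff for each $J$ we have $s+z\in K_J$ for some finite sum $z$ of members of $\Sigma$. Indeed, the coefficients can be taken rational, and we can clear their denominators.

Unions of balanced sets are balanced, so every set of nonnegative vectors has a greatest balanced subset.

\begin{lemma}\label{lem:span}
{\rm(a)} If $b_1,\dots,b_m\in\Sigma$ are supported by $\Sigma$, then so is every nonnegative vector in their linear span.

{\rm(b)} The greatest balanced subset of a set is reached after at most $N$ rounds of deleting all members which the current set does not support.
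\end{lemma}

Let $\Sigma^*$ be the greatest balanced set of stars whose types contain no nominal. These stars can be added to a partial tableau in any quantity. The rest of a tableau can be confined to a finite part.

\begin{definition}
A \emph{core} is a finite anchored partial tableau with the following two properties. The colours of its open slots are used by $\Sigma^*$. For each direction $J$, the sum of its stars plus some finite sum of members of $\Sigma^*$ lies in $K_J$.
\end{definition}

\begin{lemma}\label{lem:core}
An input has a tableau iff it has a core. An input without nominals has a tableau iff $\Sigma^*$ uses a type containing $D$.
\end{lemma}

\section{The Indices}

Nothing so far has depended on the values of the indices. They matter when we try to decide whether a core exists.

\subsection{Rational indices}

We use the following theorem of Benedikt, Lu, Perry and Tan \cite{BLPT}. \emph{It is decidable whether a sentence of the guarded two-variable fragment with local Presburger quantifiers, together with finitely many linear constraints with integer coefficients on the cardinalities of unary predicates, has a finite model.} A local Presburger quantifier is a linear constraint with integer coefficients on the numbers of neighbours of an element.

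For rational indices $\Sigma^*$ is effectively semilinear, and cores can be described in that logic.

\begin{lemma}\label{lem:rat}
Satisfiability and finite satisfiability in $\mathcal{SHOIQ}(\mathbb Q\cap(0,1))$ are decidable.
\end{lemma}

\subsection{Computable indices. Real relaxations}

With an irrational index the stars need not form a semilinear set. We approximate them from outside by sets of real vectors.

A \emph{piece} is a nonempty subset of $\mathbb R^N$ defined by finitely many linear equations with rational coefficients and strict linear inequalities with real coefficients, constant terms being allowed. The stars are the integer points of an explicitly given finite union $P$ of pieces in the nonnegative orthant. Indeed, a weak rational inequality splits into an equation and a strict inequality. For irrational $r$, an integer vector $s\geq0$ has $s(S,C)\leq r\cdot s(S)$ iff $s(S,C)<r\cdot s(S)$ or $s(S)=0$.

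For $Q\subseteq\mathbb R^N$ and $h\in\N$ we put
\[
Q_h=\{v\in Q\mid\text{for all }u\in\{-h,\dots,h\}^N,\ u\cdot v\in\mathbb Z\text{ or }|u\cdot v|>h\}.
\]
The sets $Q_h$ decrease with $h$ and have the same integer points as $Q$. If $Q$ is a finite union of pieces, then so is $Q_h$. The next lemma is proved by branching along flat directions, an idea from integer programming \cite{Len,KP}.

\begin{lemma}\label{lem:flat}
Let $Q$ be a finite union of pieces. If a real affine function is nonnegative at all integer points of $Q$, then it is nonnegative on $Q_h$ for all large $h$.
\end{lemma}

Let $\Sigma_h$ be the greatest balanced subset of $P_h$. It can be handled by real algebra, and eventually it gives the right answer about integers.

\begin{lemma}\label{lem:relax}
For an input without nominals, $\Sigma^*\subseteq\Sigma_h$ for all $h$, and these two sets have the same linear span for all large $h$.
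\end{lemma}

\begin{lemma}\label{lem:comp}
Let $\Theta$ be finite. If all its members are computable, then satisfiability and finite satisfiability are decidable in $\mathcal{SHIQ}(\Theta)$ and in $\mathcal{SHOQ}(\Theta)$. Otherwise both problems are undecidable already for $\mathcal{ALC}(\Theta)$-concepts.
\end{lemma}

\subsection{An irrational index with inverse roles and nominals}

Fix a real number $\beta>0$. For $v\in\N^2$ write $v=(x(v),y(v))$ and $\delta(v)=y(v)-\beta x(v)$. Call $v$ \emph{upper} if $\delta(v)>0$, and \emph{lower} if $v\neq0$ and $\delta(v)\leq0$. Let $\Up(n,U)$ say that $U$ is a sum of $n$ upper vectors, and $\Low(n,V)$ that $V$ is a sum of $n$ lower vectors.

\begin{definition}
A \emph{system} is a finite conjunction, with unknowns ranging over $\N$, of linear inequalities with integer coefficients, inequalities $w\leq n\cdot z$, and atoms $\Up(n,(x,y))$ and $\Low(n,(x,y))$.
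\end{definition}

Using fresh unknowns, we may put linear terms in the atoms and sums of products on the larger side of an inequality. Systems without $\Up$ and $\Low$ are the prequadratic constraints of \cite{GMWK}, whose solvability is decidable and NExpTime-complete \cite{Preq}.

\begin{lemma}\label{lem:enc}
Let $\alpha\in(0,1)$ be irrational, and let $\beta$ be the smaller of $\frac{\alpha}{1-\alpha}$ and $\frac{1-\alpha}{\alpha}$. From a system one can compute an $\mathcal{ALCOI}(\{\alpha\})$-concept which has a finite model if the system is solvable, and has no model otherwise.
\end{lemma}

A system can say directly that a product is large. To obtain multiplication we must also say that a product is small. For this we use the determinant
\begin{equation}\label{eq:det}
[v,u]=x(v)y(u)-y(v)x(u)=x(v)\delta(u)-x(u)\delta(v).
\end{equation}
If $v$ is lower and $u$ is upper, then $x(v)\geq1$, so $[v,u]$ is a positive integer. By bilinearity,
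\begin{equation}\label{eq:prod}
\Low(m,V)\text{ and }\Up(n,U)\quad\text{imply}\quad[V,U]\geq mn.
\end{equation}
When $\delta(U)$ and $-\delta(V)$ are bounded by a constant, (\ref{eq:det}) and (\ref{eq:prod}) bound the product $mn$ by a linear term. Multiples of two consecutive convergents of $\beta$ nearly attain this bound. The following system removes the remaining error by forcing a divisibility.

Put $\kappa=13$. The system $\Sq(q,X)$ has further unknowns $a,b\in\N$ and $U,V,U',V'\in\N^2$. With the abbreviations $\hat U=\kappa(2U+V)+U'$ and $\hat V=\kappa V+V'$, it reads:
\begin{enumerate}
\item[S1.] $\Up(q,U)$, $\Up(q,U+V)$, $\Up(a,U')$, $\Low(q,V)$, $\Low(b,V')$;
\item[S2.] $\delta(\hat U)\leq3\kappa$ and $\delta(\hat V)>-3\kappa$;
\item[S3.] $q\geq1$ and $X=x(V)\leq q\cdot q$;
\item[S4.] $3\kappa\bigl(x(\hat U)+x(\hat V)\bigr)<2\kappa^2X+\kappa qa+2\kappa qb+ab+\kappa^2q$.
\end{enumerate}
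Since S1 and S3 give $x(\hat U)>0$, the first half of S2 is expressed by $\Low(1,(x(\hat U),z))$ and $y(\hat U)\leq z+3\kappa$, with $z$ fresh. The second half is $\Up(1,(x(\hat V),y(\hat V)+3\kappa))$.

\begin{lemma}\label{lem:sq}
For every real $\beta>0$, all solutions of $\Sq(q,X)$ have $X=q^2$. For every irrational $\beta>0$, there are solutions with arbitrarily large $q$.
\end{lemma}

One large exact square gives all products of smaller numbers. So we obtain:

\begin{lemma}\label{lem:h10}
From a polynomial equation with integer coefficients one can compute a system, independent of $\beta$, with the following properties. If the equation has a solution in $\N$, the system is solvable for every irrational $\beta>0$. If it has none, the system is solvable for no real $\beta>0$.
\end{lemma}

\section{The Boundary of Decidability}

Solvability of polynomial equations in $\N$ is undecidable \cite{Mat}. Together with Lemmas \ref{lem:rat}, \ref{lem:comp}, \ref{lem:enc} and \ref{lem:h10}, this gives the classification.

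\begin{theorem}\label{thm:main}
Let $\mathcal L$ be a standard DL and let $\Theta\subseteq(0,1)$ be finite. The following holds for satisfiability in $\mathcal L(\Theta)$, where all roles have finite neighbourhoods, and also for finite satisfiability.
\begin{enumerate}
\item[\rm 1.] If $\mathcal L$ has both inverse roles and nominals, the problem is decidable iff all members of $\Theta$ are rational.
\item[\rm 2.] Otherwise, it is decidable iff all members of $\Theta$ are computable.
\end{enumerate}
The decidable cases allow terminologies. The undecidable cases need neither terminologies nor role hierarchies.
\end{theorem}

The reduction is sound for rational indices too, and a finite model survives a small change of an irrational index. Thus the undecidability reaches rational grading, although each particular rational value can be tested.

\begin{corollary}\label{cor:par}
Given an $\mathcal{ALCOI}$-concept with part restrictions which all carry the same symbolic index $r$, it is undecidable whether the concept is (finitely) satisfiable for some rational $r\in(0,1)$.
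\end{corollary}

\section{Conclusion}

Over interpretations with finite neighbourhoods, and over finite ones, $\mathcal{SHIQ}$ and $\mathcal{SHOQ}$ admit any finite set of computable indices. Once inverse roles meet nominals, rational grading is exactly the grading which keeps reasoning decidable. Our procedures for irrational indices run two unbounded searches in parallel, and we obtain no complexity bound for them. In particular, we leave open whether $\mathcal{SHIQ}$ with one quadratic irrational index is in ExpTime.

\section*{Appendix}

This appendix contains the proofs, in the order of the statements.

\subsubsection*{Proof of Lemma~\ref{lem:tab}.}
Given a model, let $\tau_x$ be the set of concepts of $\cl$ true at $x$. Put $\col(x,y)=(\tau_x,\rho,\tau_y)$ whenever the set $\rho$ of roles relating $x$ to $y$ is nonempty. Counting neighbours by colour gives a star $s_x$. The nodes reachable from $x$ along the direction of a transitive role $T$ lie in the finite set $\{x\}\cup T^\I(x)$. In a finite model all reachable sets are finite. So we have a tableau.

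Conversely, take a tableau, and let $\tau_x$ be the type of $s_x$. In the case of finite satisfiability, keep only the finitely many nodes reachable from the nodes of the nominals and from one node with $D$. Interpret concept names and nominals according to the types. Let $E(R)$ be the set of pairs whose colour has $R\in\rho$. As in \cite{HST}, let $R^\I$ be the union of $E(R)$ and the transitive closures of $E(T)$ for all transitive $T\sqsubseteq^*R$. This respects inverses, transitivity and the hierarchy. All neighbourhoods are finite, and $S^\I=E(S)$ for simple $S$.

We show by induction on $C\in\cl$ that $x\in C^\I$ iff $C\in\tau_x$. The Boolean cases follow from the definition of a type. As no slot is open, the definition of a star settles number restrictions and part restrictions, and provides a witness for each $\exists R.C\in\tau_x$. Now let $\exists R.C\in\cl$, $\langle x,y\rangle\in R^\I$ and $C\in\tau_y$. If $\langle x,y\rangle\in E(R)$, then $\exists R.C\in\tau_x$ by C1. Otherwise there is an $E(T)$-path of length at least two from $x$ to $y$, for a transitive $T\sqsubseteq^*R$. By C1 its penultimate node has $\exists T.C$. Condition C2 carries this back along the path and finally gives $\exists R.C\in\tau_x$. Hence $\I$ is a model of the input. \qed

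\subsubsection*{Proof of Lemma~\ref{lem:span}.}
(a) Let $s=\sum_i\mu_ib_i$. If $s(c)>0$, then $b_i(c)>0$ for some $i$, which gives B1. For B2, choose $z_i\in\cone(\Sigma)$ with $b_i+z_i\in K_J$, and $\mu\geq0$ with $\mu\geq\mu_i$ for all $i$. Then
\[
s+\sum_i(\mu-\mu_i)b_i+\mu\sum_iz_i=\mu\sum_i(b_i+z_i)\in K_J.
\]

(b) No member of a balanced subset is ever deleted. By (a), a round which deletes something lowers the dimension of the linear span. \qed

\subsubsection*{Proof of Lemma~\ref{lem:core}.}
\emph{From a tableau to a core.} Consider the cofinite sets of nodes which omit the nodes of the nominals and one fixed node with $D$. Choose such a set $Y$, possibly empty, for which the set $\Sigma$ of its stars spans a space of least dimension. Let $Y'$ consist of the nodes of $Y$ which have no neighbour outside $Y$ and reach no node outside $Y$ along any direction.

Each node has finitely many neighbours, and the reverse of a direction is a direction. So $Y'$ is cofinite, and its stars span the same space as $\Sigma$. They are supported by $\Sigma$: the neighbours give B1, and the reachable sets give B2. By Lemma~\ref{lem:span}(a), $\Sigma$ is balanced, so $\Sigma\subseteq\Sigma^*$.

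The complement of $Y$ is a core. If it has an open $c$-slot, then $\Sigma$ uses $\bar c$, and hence also $c$. Adding the nodes which it reaches along $J$ adds finitely many stars from $\Sigma$ and puts the sum in $K_J$.

\smallskip\noindent\emph{From a core to a tableau.} For each direction $J$ we first build a finite partial tableau $H_J$ with stars from $\Sigma^*$. It has no loops and no open slots with colours in $J$. Every colour in $J$ which is used by $\Sigma^*$ occurs on one of its pairs.

By B2 there is a finite family of nodes with stars in $\Sigma^*$, whose sum lies in $K_J$ and uses all colours used by $\Sigma^*$. Double the family, so that all coordinates of the sum are even. Then we can form disjoint pairs of slots, each consisting of a $c$-slot and a different $\bar c$-slot, which cover all slots with colours in $J$. Number the pairs $1,\dots,m$. The nodes of $H_J$ are the copies $(x,j)$, $j\in\mathbb Z_{2m+1}$, of the nodes $x$. If the $i$-th pair consists of a $c$-slot of $x$ and a $\bar c$-slot of $y$, put $\col((x,j),(y,j+i))=c$ for all $j$. Here and below, reverse pairs receive reverse colours. The residues $\pm1,\dots,\pm m$ are distinct and nonzero, so no loop arises and no pair is coloured twice.

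Starting from the core, we now apply two operations. Both add finitely many nodes, with stars in $\Sigma^*$. So the colours of the open slots are always used by $\Sigma^*$.

\emph{Growing.} For each open $c$-slot of a node $x$, add a node $y$ with $s_y(\bar c)>0$, which is possible by B1. Put $\col(x,y)=c$.

\emph{Closing $J$.} Add isolated nodes so that the sum of all stars lies in $K_J$. This is possible by the definition of a core, and by B2 applied to each star added earlier. Filled $c$-slots and filled $\bar c$-slots are equally many, so the numbers of open slots also satisfy the inequalities of $K_J$. Hence we can form disjoint pairs of an open $c$-slot and an open $\bar c$-slot, $c\in J$, which cover all open slots with colours in $J$, except at most one for each colour $c=\bar c$.

For a pair consisting of a $c$-slot of $x$ and a $\bar c$-slot of $y$, add a fresh copy of $H_J$. Erase the colour of one of its pairs $(x',y')$ of colour $c$, and put $\col(x,y')=\col(x',y)=c$. Since $x'\neq y'$, this works even if $x=y$. For an unpaired $c$-slot of $x$ do the same, but put $\col(x,y')=\col(x',x')=c$.

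After closing $J$, no slot with a colour in $J$ is open. So the finitely many nodes present at that moment will never reach any later node along $J$. Apply growing, and the closing of each direction, infinitely often. The union of the resulting chain is a tableau.

\smallskip\noindent\emph{Inputs without nominals.} The stars of a tableau form a balanced set, so they lie in $\Sigma^*$. Conversely, a single node whose star is in $\Sigma^*$ and whose type contains $D$ is a core. \qed

\subsubsection*{Proof of Lemma~\ref{lem:rat}.}
The set of stars is definable in Presburger arithmetic. The definable sets are effectively the semilinear ones \cite{GS}, and the finite sums of members of a semilinear set form an effectively semilinear set. So each round of Lemma~\ref{lem:span}(b) can be carried out, and we can compute $\Sigma^*$ and the set of its finite sums.

Membership of $v$ in $K_J$ depends only on the differences $v(c)-v(\bar c)$, in which filled slots cancel. Thus the last requirement on a core is a semilinear condition on its numbers of open slots.

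We describe a core by a finite structure with three kinds of elements: nodes, leaves and padding. There is a unary predicate for each type, and a binary predicate $E_c$ on nodes for each colour $c$. Guarded axioms say that the $E_c$ are disjoint and that $E_{\bar c}$ is the converse of $E_c$. For each colour $c$ used by $\Sigma^*$ there is a set $L_c$ of leaves and a relation $F_c$ from nodes to $L_c$, and each leaf in $L_c$ has exactly one $F_c$-predecessor. For the other colours $F_c$ is empty. The leaves represent the open slots, so $s_x(c)$ is the number of $E_c$-successors of $x$ plus the number of its $F_c$-successors. Local Presburger quantifiers express that $s_x$ is a star of the type of $x$.

Being anchored is a set of global linear constraints. The semilinear conditions on the numbers $\sharp L_c$ amount to a finite disjunction of linear systems with additional unknowns. We represent these unknowns by the cardinalities of unary predicates on the padding, and apply \cite{BLPT} to each disjunct. By Lemmas \ref{lem:tab} and \ref{lem:core}, this decides the problem. \qed

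\subsubsection*{Proof of Lemma~\ref{lem:flat}.}
The flatness theorem \cite[Chapter~VII]{Bar} says that for every convex body in $\mathbb R^d$ without integer points there is a nonzero $u\in\mathbb Z^d$ such that the values $u\cdot v$ on the body fill an interval of length at most a constant $w(d)$. It follows that on every nonempty open convex subset of $\mathbb R^d$ without integer points, some such function $u\cdot v$ is bounded. To see this, exhaust the set by increasing convex bodies containing a fixed ball. The ball bounds the norms of their vectors $u$, so one vector serves infinitely many of them.

Let $\lambda$ be the affine function. We may assume that $Q$ is one piece, and we use induction on its dimension $d$. The piece is an open convex subset of a rational affine space $E$. If $E$ has no integer point, then for some integer vector $u$ the function $u\cdot v$ is a non-integer constant on $E$ \cite[Corollary~4.1a]{Sch}. In that case $Q_h$ is empty for large $h$.

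Otherwise the integer points of $E$ form an affine lattice of rank $d$. The set $Q^-=\{v\in Q\mid\lambda(v)<0\}$ is open in $E$, is convex, and misses this lattice. If it is empty we are done, and this covers $d=0$. If not, the first paragraph gives $u\in\mathbb Z^N$ such that $u\cdot v$ is nonconstant on $E$ and bounded on $Q^-$. For large $h$, each point of $Q_h\cap Q^-$ therefore lies in one of a fixed finite list of pieces $Q\cap\{v\mid u\cdot v=j\}$ with $j\in\mathbb Z$. These have smaller dimension. By induction, $Q_h\cap Q^-$ is empty for large $h$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:relax}.}
The set $\Sigma^*$ is a balanced subset of $P_h$, so $\Sigma^*\subseteq\Sigma_h$.

We first show that $\Sigma_h$ is a finite union of pieces. Let a piece $Q\subseteq P_h$ contain some $s\in\Sigma_h$. As $Q$ is relatively open, for each $s'\in Q$ we can write $s=\theta s'+(1-\theta)s''$ with $s''\in Q$ and $0<\theta<1$. Then $s'(c)>0$ implies $s(c)>0$. Also $s+z\in K_J$ implies $s'+\theta^{-1}((1-\theta)s''+z)\in K_J$. So $\Sigma_h\cup Q$ is balanced, and $Q\subseteq\Sigma_h$.

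The sets $\Sigma_h$ decrease, so from some $h_0$ on they all span the same space $L$. Let $\Gamma$ be the set of integer points of $\Sigma_{h_0}$. For $h\geq h_0$ we have $\Sigma_h\subseteq(\Sigma_{h_0})_h$, so Lemma~\ref{lem:flat} gives:
\begin{quote}
$(*)$\quad a linear function which is nonnegative on $\Gamma$ is nonnegative on $\Sigma_h$ for all large $h$.
\end{quote}
Applying $(*)$ to $\lambda$ and $-\lambda$, we see that a linear function $\lambda$ which vanishes on $\Gamma$ vanishes on $L$. So $\Gamma$ spans $L$. It remains to show that $\Gamma$ is balanced, for then $\Gamma\subseteq\Sigma^*$. Condition B1 holds because $\Gamma$ and $\Sigma_{h_0}$ use the same coordinates.

Suppose that $K_J$ misses the relative interior of $\cone(\Gamma)$. A polyhedron which misses the relative interior of a convex set can be separated from it by a hyperplane not containing that set \cite[Theorem~20.2]{Roc}. Both sets contain the origin. So there is a linear function $\lambda$ with $\lambda\leq0$ on $K_J$ and $\lambda\geq0$ on $\Gamma$, which does not vanish on $\Gamma$. By $(*)$, $\lambda\geq0$ on $\Sigma_h$ for some $h\geq h_0$. Condition B2 for $\Sigma_h$ now forces $\lambda=0$ on $\Sigma_h$, and hence on $L$. This is a contradiction.

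So some $z\in K_J$ lies in the relative interior of $\cone(\Gamma)$. For $s\in\Gamma$ and small $\varepsilon>0$ we have $z-\varepsilon s\in\cone(\Gamma)$. Thus $z/\varepsilon\in s+\cone(\Gamma)$, which is B2. \qed

\subsubsection*{Proof of Lemma~\ref{lem:comp}.}
Let the members of $\Theta$ be computable. The sign of a rational polynomial at the tuple $\Theta$ can be computed. Indeed, the polynomials which vanish there form a finitely generated ideal. We build generators into the algorithm and test ideal membership, and we find the sign of a nonzero value by approximation. By Tarski's quantifier elimination, the first-order theory of the real field with constants from $\Theta$ is therefore decidable.

\smallskip\noindent\emph{The logic $\mathcal{SHIQ}(\Theta)$.} By Lemmas \ref{lem:tab} and \ref{lem:core}, we must decide whether $\Sigma^*$ uses a type containing $D$. We run two searches in parallel.

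The first looks for a finite balanced set of stars which uses such a type. Success implies a positive answer. Conversely, let the answer be positive. Take a basis of the span of $\Sigma^*$ inside $\Sigma^*$, and add the finitely many stars which witness B2 for its members. This set uses the same coordinates as $\Sigma^*$, and it is balanced by Lemma~\ref{lem:span}(a).

The second looks for an $h$ such that $\Sigma_h$ uses no type containing $D$. For a given $h$ this is a first-order statement about the reals, by Lemma~\ref{lem:span}(b) and because every member of $\cone(\Sigma)$ is a combination of at most $N$ members of $\Sigma$. By Lemma~\ref{lem:relax}, this search succeeds iff the answer is negative.

\smallskip\noindent\emph{The logic $\mathcal{SHOQ}(\Theta)$.} Define colours and stars with role names only, and without the conditions on $\bar c$. The construction of a model in Lemma~\ref{lem:tab} then works with $\col(x,y)$ and $\col(y,x)$ unrelated. We claim that both satisfiability and finite satisfiability are equivalent to the existence of a set $\mathcal T$ of types such that:
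\begin{itemize}
\item $D$ is in some member of $\mathcal T$, and each nominal is in exactly one;
\item each $\tau\in\mathcal T$ has a star whose colours all end in $\mathcal T$, and in which the colours ending in any one type with a nominal have total value at most $1$.
\end{itemize}
The types realized in a model form such a set. Conversely, take one node for each type in $\mathcal T$ with a nominal, and a large finite number of nodes for each other type in $\mathcal T$. Every node can then choose distinct successors as its star prescribes. This gives a finite model.

The existence of each star is the existence of an integer point in a given finite union $Q$ of pieces. We search in parallel for such a point and for an $h$ with $Q_h=\emptyset$. By Lemma~\ref{lem:flat}, applied to the constant function $-1$, exactly one search succeeds.

\smallskip\noindent\emph{A non-computable index $r$.} Given integers $0<p<q$, take concept names $A_i$ for $i\in\mathbb Z_q$. Let $B$ say that exactly one of them holds. Consider the conjunction of $\forall R.B$ and the $q$ concepts $MrR.(A_{i+1}\sqcup\dots\sqcup A_{i+p})$. If it has a model, adding the $q$ inequalities gives $p>qr$. If $p>qr$, one neighbour in each $A_i$ gives a finite model. So a decision procedure would compare $r$ with every rational number, and $r$ would be computable. \qed

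\subsubsection*{Proof of Lemma~\ref{lem:enc}.}
Note that $0<\beta<1$. Let $\mathsf{Up}(R,C)$ be the concept $M\alpha R.C$ if $\alpha<\frac12$, and $\exists R.\top\sqcap\neg M\alpha R.\neg C$ if $\alpha>\frac12$. Suppose an object has $y$ $R$-neighbours in $C$ and $x$ outside $C$. It satisfies $\mathsf{Up}(R,C)$ iff $(x,y)$ is upper. It satisfies $\mathsf{Low}(R,C):=\exists R.\top\sqcap\neg\mathsf{Up}(R,C)$ iff $(x,y)$ is lower.

Put $k=\lceil1/\beta\rceil$, so that $1\leq\beta k<2$. Take nominals $o_1,\dots,o_k$ and put
\[
O=o_1\sqcup\dots\sqcup o_k,\qquad\mathsf F(R)=\neg\mathsf{Up}(R^-,\neg O).
\]
An instance of $\mathsf F(R)$ has at most one $R$-predecessor outside $O$. Conversely, an object with $k$ predecessors in $O$ and at most one other predecessor satisfies $\mathsf F(R)$.

Since $\beta<1$, every natural number has the form $\lfloor\beta x\rfloor$. So $w\leq nz$ holds iff, for some $x$, we have $w\leq n\lfloor\beta x\rfloor$ and $\Up(1,(x,z+1))$. Introducing copies of unknowns, we may therefore assume that each constraint has one of the forms in the table below, and that no unknown occurs twice in one constraint.

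Take a concept name $C_z$ for each unknown $z$. The terminology says that these concepts are disjoint from each other and from $O$. For each constraint it contains the following axioms, with a fresh role $R$.

\begin{center}
\begin{tabular}{l@{\qquad}l}
$z=1$ & $C_z\equiv o_z$, for a fresh nominal $o_z$\\[3pt]
$\sum_iz_i\leq\sum_jz'_j$ & $\bigsqcup_iC_{z_i}\sqsubseteq\exists R.\bigsqcup_jC_{z'_j}$,\quad $\bigsqcup_jC_{z'_j}\sqsubseteq\mathsf F(R)$\\[3pt]
$\Up(n,(x,y))$ & $C_n\sqsubseteq\forall R.(C_x\sqcup C_y)\sqcap\mathsf{Up}(R,C_y)$,\\
 & $C_x\sqcup C_y\sqsubseteq\exists R^-.C_n\sqcap\mathsf F(R)$\\[3pt]
$\Low(n,(x,y))$ & the same, with $\mathsf{Low}(R,C_y)$ for $\mathsf{Up}(R,C_y)$\\[3pt]
$y\leq n\lfloor\beta x\rfloor$ & $C_n\sqsubseteq\forall R.(C_x\sqcup C_y)\sqcap\neg\mathsf{Up}(R,C_y)$,\\
 & $C_y\sqsubseteq\exists R^-.C_n$
\end{tabular}
\end{center}

In a finite model of the terminology, the cardinalities of the $C_z$ solve the system. In the second case $R$ contains an injection. In the third and fourth, the neighbourhoods of the instances of $C_n$ partition $C_x\sqcup C_y$. In the last, each instance of $C_n$ has at most $\lfloor\beta x\rfloor$ neighbours in $C_y$, and these cover $C_y$.

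Conversely, a solution gives a finite model. Take disjoint sets of the given sizes, and $k$ further objects for $O$. Choose the injections and partitions as just described. In the last case, join each instance of $C_n$ to all of $C_x$, and distribute $C_y$ among them. Finally, join each instance of $O$ by $R$ to each object at which $\mathsf F(R)$ is required.

We remove the terminology with a spy point, as in \cite{ABM}. Take a fresh nominal $o$ and a fresh role $Z$. Let $G$ be the conjunction of $\neg C\sqcup C'$ over all axioms $C\sqsubseteq C'$, and of $\forall R.\exists Z^-.o$ over all roles $R$ of the terminology and their inverses. The required concept is the conjunction of $o$, $\forall Z.G$, and $\exists Z.o'$ for all nominals $o'$ of the terminology.

In a model of this concept, the $Z$-neighbours of $o$ form a finite set. It contains the nominals of the terminology and is closed under its roles in both directions. So it is a finite model of the terminology. Conversely, such a finite model becomes a model of the concept when we add a new object $o$ and join it by $Z$ to all the old ones. \qed

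\subsubsection*{Proof of Lemma~\ref{lem:sq}.}
\emph{Every solution has $X=q^2$.} By (\ref{eq:det}) and S2, $[\hat V,\hat U]$ is at most the left side of S4. The vector $2U+V$ is a sum of $2q$ upper vectors, so (\ref{eq:prod}) gives
\[
[\hat V,\hat U]\geq\kappa^2[V,2U+V]+\kappa qa+2\kappa qb+ab.
\]
Comparing with S4, and using (\ref{eq:prod}) and S3, we obtain
\begin{equation}\label{eq:tight}
2q^2\leq[V,2U+V]<2X+q\leq2q^2+q.
\end{equation}

Write $V$ as a sum of $q$ lower vectors. Each of them, say $v$, has $[v,U]\geq q$ and $[v,U+V]\geq q$. By (\ref{eq:tight}), the total excess in these inequalities is less than $q$. So some summand $v$ has $[v,U]=[v,U+V]=q$, and therefore $[v,V]=0$. Also $[v,u]=1$ for each of the $q$ upper summands $u$ of $U$, so the coordinates of $v$ are coprime. Hence $V=tv$ for an integer $t$.

Now $[V,2U+V]=2tq$, and (\ref{eq:tight}) gives $t=q$. Thus $q$ divides $X=x(V)$. But (\ref{eq:tight}) also gives $q^2-q/2<X\leq q^2$. So $X=q^2$.

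\smallskip\noindent\emph{Large solutions.} Let $\beta$ be irrational. Take a convergent of $\beta$ which is above $\beta$, and the next convergent, which is below it. Write them as vectors $u$ and $v$ of the form (denominator, numerator). Put $q'=x(u)$, $q=x(v)$, $d=\delta(u)$ and $\eta=-\delta(v)$. By the basic properties of continued fractions \cite{Khi}, $q$ can be taken arbitrarily large, and
\[
1\leq q'\leq q,\qquad0<\eta<d,\qquad[v,u]=qd+q'\eta=1.
\]
In particular $qd$, $q\eta$ and $q'\eta$ are less than $1$, and $1/d<2q$. Put $U=qu$, $V=qv$ and $X=q^2$. The vector $u+v$ is upper. So S3 and the three atoms of S1 with first argument $q$ hold.

Let $e=\delta(\kappa(2U+V))=\kappa q(2d-\eta)$. Then $0<e<2\kappa$. Let $a$ be the least natural number with $e+ad\geq3\kappa$, so that $2\leq a\leq6\kappa q$. Let $t$ be the least natural number with $e+ad-t\eta\leq3\kappa$. Then $t<d/\eta+1$. The number $d/\eta$ is irrational and greater than $1$, so $t=t_1+t_2$ for some natural numbers $t_1,t_2<d/\eta$. Put
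\[
U'=(u+t_1v)+(u+t_2v)+(a-2)u.
\]
Then $\Up(a,U')$ holds, and $0\leq3\kappa-\delta(\hat U)<\eta$. Let $b$ be the greatest natural number with $(\kappa q+b)\eta<3\kappa$, and put $V'=bv$. Then $\Low(b,V')$ holds, and $0<3\kappa+\delta(\hat V)\leq\eta$. This gives S1 and S2.

For S4, note that $\hat V=(\kappa q+b)v$ and $\hat U=(2\kappa q+a)u+(\kappa q+t)v$. So
\[
[\hat V,\hat U]=(\kappa q+b)(2\kappa q+a)=2\kappa^2X+\kappa qa+2\kappa qb+ab.
\]
By (\ref{eq:det}), the left side of S4 exceeds this number by
\begin{align*}
&x(\hat V)\bigl(3\kappa-\delta(\hat U)\bigr)+x(\hat U)\bigl(3\kappa+\delta(\hat V)\bigr)\\
&\qquad\leq(\kappa q+b)q\eta+(2\kappa q+a)q'\eta+\kappa q\cdot q\eta+tq\eta\\
&\qquad<3\kappa q+8\kappa q+\kappa q+2\ <\ 13\kappa q\ =\ \kappa^2q.
\end{align*}
Here we used $tq\eta<q(d+\eta)<2$. So S4 holds. \qed

\subsubsection*{Proof of Lemma~\ref{lem:h10}.}
Rewrite the equation as a conjunction of linear equations and equations $z=xy$. Replace each $z=xy$ by the following constraints, with fresh auxiliary unknowns:
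\[
\Sq(q,X),\quad x+x'=q,\quad y+y'=q,\quad z\leq xy,\quad X\leq z+xy'+x'q.
\]
In any solution $X=q^2=xy+xy'+x'q$ by Lemma~\ref{lem:sq}, so $z=xy$. Conversely, if $z=xy$ and $\beta$ is irrational, take a solution of $\Sq$ with $q\geq x,y$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:main}.}
In case 1, $\mathcal L$ lies between $\mathcal{ALCOI}$ and $\mathcal{SHOIQ}$. If all indices are rational, Lemma~\ref{lem:rat} applies. If one is irrational, Lemmas \ref{lem:h10} and \ref{lem:enc} reduce Hilbert's tenth problem to both satisfiability and finite satisfiability of concepts. In case 2, $\mathcal L$ contains $\mathcal{ALC}$ and is contained in $\mathcal{SHIQ}$ or $\mathcal{SHOQ}$. So Lemma~\ref{lem:comp} applies. \qed

\subsubsection*{Proof of Corollary~\ref{cor:par}.}
Given a polynomial equation, take the system of Lemma~\ref{lem:h10}. Encode it as in Lemma~\ref{lem:enc}, with $k=2$ and $\mathsf{Up}(R,C)=MrR.C$. Add the conjunct $\exists S.\neg o_1\sqcap MrS.o_1$ for a fresh role $S$. This conjunct forces $r<\frac12$, and for such $r$ it is satisfied by the two neighbours $o_1,o_2$.

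Suppose the concept is satisfiable for some real $r$. Then $\beta=r/(1-r)<1$, so $\beta k<2$. With the present definition of $\mathsf{Up}$, the passage from a model to a solution in Lemma~\ref{lem:enc} needs nothing else about $\beta$. So the equation is solvable by Lemma~\ref{lem:h10}.

Conversely, let the equation be solvable, and take an irrational $r\in(\frac13,\frac12)$. Then $\lceil1/\beta\rceil=2$, so the concept has a finite model. Evaluating it in this model compares $r$ with finitely many rational numbers. The same model therefore works for all rational indices close enough to $r$. \qed

\end{document}
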